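# Sparse random linear equations and exact shielding in MacArthur's resource-competition model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a diverse ecosystem typically use only a few of the available resources. The shielded phase of MacArthur's model, however, was derived by the replica method for species using a fixed fraction of all $N$ resources, and was identified with the existence of a non-negative solution to a random linear system. If each of $\alpha N$ species uses on average a bounded number $k$ of resources, this system is unsolvable. We prove that, for independent 0/1 strategies, the shielded phase nevertheless exists once $k$ exceeds a large constant. At any fixed diversity above the Tikhonov–Monasson line, all resource availabilities except a fraction exponentially small in $k$ are exactly equal to one, whatever the depletion law. For heterogeneous influxes and regular depletion laws, almost no resource is shielded below the line, and a single added species switches the community between these two states. For bounded influx fluctuations, and for Gaussian ones small enough to keep all influxes positive, we also find the sharp solvability threshold of the linear system at every density between a large constant over $N$ and any constant below one.

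## Introduction

A microbial community may live on hundreds of metabolites while each of its members processes only a few. Most of what is known about collective behavior in large ecosystems comes instead from fully connected random models. It is therefore natural to ask which of their predictions hold for a community of specialists.

One such prediction is due to Tikhonov and Monasson [1]. In a high-dimensional version of MacArthur's model [2] they found a transition from a vulnerable phase to a shielded phase, in which all resources are equally available despite unequal influxes. Landmann and Engel [3,4] identified the shielded phase with the existence of a non-negative solution to a random linear system and recovered the critical line from Farkas' Lemma. A related convex-hull criterion for coexistence appears in [5]. The calculations in [1,3,4] use the replica method and dense matrices.

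Rigorous results on such systems concern two opposite regimes. For dense matrices there are Wendel's formula [6], the Gaussian theory of conic phase transitions [7], and universality theorems for entries with bounded standardized moments [8,9]. Recent work on ellipsoid fitting also passes from approximate to exact feasibility [10]. The moment assumptions of [8,9] fail for 0/1 entries of vanishing density. At the other extreme, Krivelevich [11] and Devlin and Kahn [12] showed that a random hypergraph of fixed uniformity has a perfect fractional matching as soon as it has no isolated vertex. This takes of order $N\log N$ species. Related linear programs with only $O(N)$ sparse constraints have been examined by statistical mechanics [13].

With $O(N)$ species of bounded connectivity, a positive fraction of the resources has no consumer, so the criterion of [3] is never met. Many other resources have too few consumers and disturb their neighbors. One might expect these disturbances to spread through the whole network with decaying but non-zero amplitude.

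In the present paper we prove that, at large finite connectivity and above the critical line of [1], they stop completely. We also show, for heterogeneous influxes and regular depletion laws, that the transition is discontinuous, and we determine when the linear system itself is solvable. The proofs are uniform in the density and thus include the critical line of the dense model. Technical steps are given in the supplementary material.

## The model

There are $S$ species with abundances $n_\mu\ge0$ and $N$ resources with availabilities $h_i$. The entries $\sigma_{\mu i}$ of the $S\times N$ strategy matrix $\sigma$ are independent, equal to one with probability $p$ and to zero otherwise. We assume $p\le\bar p$ for a fixed $\bar p<1$ and write

$$k=Np,\qquad v=k(1-p).$$

Except in Theorem 3, $S=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed. The influxes are

$$R_i=1+\rho\,\frac{\sqrt v}{k}\,\xi_i .$$

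Here $\rho\ge0$ is fixed. The $\xi_i$ are i.i.d., independent of $\sigma$, and have a fixed density with mean zero and variance one. They are either Gaussian or bounded, and we count $\rho=0$ as bounded. The model of [3] has Gaussian $\xi_i$ and $\rho^2=r^2p/(1-p)$.

With the total demand $T=\sigma^Tn$ and $y_i=1-h_i$, the dynamics is

$$\frac{dn_\mu}{dt}=-n_\mu(\sigma y)_\mu .$$

A *depletion law* is any rule for $h$ in terms of $T$ and $R$ such that

$$\operatorname{sign}y_i=\operatorname{sign}(T_i-R_i). \tag{1}$$

It is *regular* if $R=\psi(T,h)$ for a non-random, locally Lipschitz map $\psi:\mathbb R^{2N}\to\mathbb R^N$. Examples are the linear law $y=T-R$ and the law $h_i=(a+R_i)/(a+T_i)$ with $a>0$.

A state is *stationary* if $n_\mu(\sigma y)_\mu=0$ for all $\mu$. It is an *equilibrium* if in addition no species can invade, that is, $\sigma y\ge0$. Resource $i$ is *shielded* if $h_i=1$. By (1), this happens exactly when $n$ satisfies the $i$-th equation of

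$$\sigma^Tn=R,\qquad n\ge0. \tag{2}$$

We write $t^\pm=\max(\pm t,0)$. For a standard Gaussian $g$ let

$$H(\kappa)=\mathbb P(g>\kappa),\qquad I_j(\kappa)=\mathbb E\big[((g-\kappa)^+)^j\big].$$

Integration by parts gives $I_2=H-\kappa I_1$. The critical diversity $\alpha_c=\alpha_c(\rho)\geq 2$ is defined by

$$\rho^2=\frac{\kappa H(\kappa)}{I_1(\kappa)},\qquad \alpha_cH(\kappa)=1,\qquad\kappa\ge0. \tag{3}$$

Since the Gaussian mean excess $I_1/H$ is decreasing, this determines $\kappa$. For $\kappa>0$ the first equation reads $\rho^2=\kappa^2/(1-\alpha_cI_2)$, so (3) is the line of [1,3].

We say that a statement holds *for large $k$ w.h.p.* if there is a constant $k_0$ such that its probability tends to one as $N\to\infty$ along every sequence $p(N)\le\bar p$ with $k\ge k_0$. In particular, $k$ may stay fixed. We write $X=o(Y)$ if, for each $\eta>0$, we have $|X|\le\eta Y$ for large $k$ w.h.p. Constants may depend on the fixed parameters, but never on $k$ or $N$. Finally, put

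$$\lambda=\alpha\quad\text{(bounded case)},\qquad \lambda=\min\{\alpha,1/(2\rho^2)\}\quad\text{(Gaussian case)}.$$

**Theorem 1 (shielded phase).** *Let $\alpha>\alpha_c$ and $0<\varepsilon<\lambda$. There is $c>0$ such that for large $k$ w.h.p. the following hold.*

*(a) There is a set $\bar D$ of at most $Ne^{-(\lambda-\varepsilon)k}$ resources, determined by $\sigma$ and $R$, such that every equilibrium has $h_i=1$ for all $i\notin\bar D$. This holds simultaneously for all depletion laws and all influxes $R'$ with $\|R'-R\|_\infty\le c/\sqrt k$.*

*(b) Every equilibrium for the influx $R$ has at least $\lfloor Ne^{-(\lambda+\varepsilon)k}\rfloor$ unshielded resources.*

**Theorem 2 (vulnerable phase and discontinuity).**

*(a) Let $\alpha<\alpha_c$. There is $\delta>0$ such that for large $k$ w.h.p. every $n\ge0$ violates more than $\delta N$ of the equations (2).*

*(b) Let $\alpha,\rho,\varepsilon>0$ and fix a regular depletion law. There is a constant $\Lambda$ such that for large $k$ w.h.p. every stationary state has either at most $\varepsilon N$ or at least $(1-\Lambda/k)N$ shielded resources. In the second case the surviving strategies span a space of dimension at least $(1-\Lambda/k)N$. If $\alpha<\alpha_c$, only the first case occurs.*

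**Corollary.** *Let $\rho>0$ and $0<\varepsilon<1/2$, and fix a regular law for which every species pool has an equilibrium, such as the linear law. Add species to the pool one at a time and choose an equilibrium after each addition. For large $k$ w.h.p. there is a pool size within $\varepsilon N+1$ of $\alpha_cN$ at which one added species raises the number of shielded resources from at most $\varepsilon N$ to at least $(1-\varepsilon)N$.*

**Theorem 3 (solvability).** *Let $0<\varepsilon<1$. In the Gaussian case assume $k\ge(2\rho^2+\varepsilon)\log N$. Put*

$$S_c=\max\Big\{\alpha_cN,\ \frac{\log N}{p}\Big\}.$$

*For large $k$ w.h.p. the system (2) is solvable if $S\ge(1+\varepsilon)S_c$ and unsolvable if $S\le(1-\varepsilon)S_c$.*

The condition in the Gaussian case is sharp: for $k\le(2\rho^2-\varepsilon)\log N$ some influx is negative with probability tending to one. For $\rho=0$, Theorem 3 gives the threshold $\max\{2N,(\log N)/p\}$ for a perfect fractional matching in the random hypergraph with incidence matrix $\sigma$.

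## Relation to systems of linear inequalities

By Farkas' Lemma, (2) is solvable if and only if $\sigma y\ge0$ implies $R\cdot y\ge0$. At bounded $k$ this implication is false. We replace it by an inequality which ignores a small set of defects and tolerates arbitrary demands on their neighbors.

For a set $J$ of resources let $\Gamma(J)$ be the set of their consumers. For a set $J$ of species let $\Gamma(J)$ be the set of resources they use. For a set $D$ of resources put $\bar D=D\cup\Gamma(\Gamma(D))$.

**Proposition 1 (screening inequality).** *Let $\alpha>\alpha_c$ and $0<\varepsilon<\lambda$. There are $\gamma,c\in(0,1)$ such that for large $k$ w.h.p. there is a set $D$, determined by $\sigma$ and $R$, with the following properties. We have $|\bar D|\le Ne^{-(\lambda-\varepsilon)k}$, and $\gamma\le R_i\le1/\gamma$ for $i\notin D$. Every $y$ with $(\sigma y)_\mu\ge0$ for all $\mu\notin\Gamma(D)$ satisfies*

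$$\sum_{i\notin\bar D}R_iy_i-\frac2\gamma\sum_{i\in\bar D\setminus D}y_i^-\ \ge\ \frac{2c}{\sqrt k}\sum_{i\notin\bar D}|y_i| . \tag{4}$$

The proof is in the supplementary material.

*Proof of Theorem 1.* Take an equilibrium for the influx $R'$, and let

$$u_i=\sum_{\mu\notin\Gamma(D)}n_\mu\sigma_{\mu i}.$$

Stationarity gives $u\cdot y=0$. On $D$ we have $u_i=0$. Off $\bar D$ we have $u_i=T_i$, so $u_iy_i\ge R'_iy_i$ by (1). If $i\in\bar D\setminus D$ and $y_i<0$, then $0\le u_i\le T_i<R_i'\le2/\gamma$. Therefore

$$0\ \ge\ \sum_{i\notin\bar D}R'_iy_i-\frac2\gamma\sum_{i\in\bar D\setminus D}y_i^-\ \ge\ \frac{c}{\sqrt k}\sum_{i\notin\bar D}|y_i|,$$

which proves (a).

In (b) we may assume $k\le(\log N)/(\lambda+\varepsilon)$. A resource with no consumer, or with negative influx, is almost surely unshielded. These events are independent for different resources, and for large $k$ and $N$ their union has probability at least $e^{-(\lambda+\varepsilon/2)k}$. The number of such resources is thus binomial, with a mean that diverges and is at least twice the claimed bound. ∎

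The discontinuity comes from a Littlewood–Offord bound which holds for all vectors at once. Its proof uses the idea of sample compression [14].

**Lemma 1.** *For every $\eta>0$ there is $\Lambda$ such that, with probability tending to one, the following holds for both $M=\sigma$ and $M=\sigma^T$. If a vector $z$ and a number $t$ satisfy $|(Mz)_j-t|\le1$ for at least $|\operatorname{supp}z|+\eta N$ rows $j$, then*

$$\mathcal D(z):=p\sum_i\min(z_i^2,1)\le\Lambda .$$

*Proof.* Esseen's inequality [15] states that a sum of independent variables $X_i$ lies in a given interval of length two with probability at most

$$C\Big(\sum_i\mathbb E\min\big((X_i-X_i')^2,1\big)\Big)^{-1/2},$$

where $X_i'$ is an independent copy of $X_i$. Hence for fixed $(z,t)$ with $\mathcal D(z)>\Lambda$, a given row satisfies $|(Mz)_j-t|\le1$ with probability at most $C/\sqrt\Lambda$.

Suppose that $(z,t)$ is a counterexample, with support $J$ and set of rows $W$. Consider the polyhedron of all $(z',t')\in\mathbb R^J\times\mathbb R$ such that $|(Mz')_j-t'|\le1$ for $j\in W$ and each $z_i'$ lies in the same one of the intervals $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$ as $z_i$. It contains no line, and $\mathcal D$ is convex and bounded on it. So $\mathcal D>\Lambda$ at some vertex.

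This vertex is the unique solution of $|J|+1$ equations of the form $(Mz')_j-t'=\pm1$ or $z_i'=\pm1$. There are at most $6^{N+S}$ choices of $J$, $W$ and these equations. For each choice, at least $\eta N-1$ rows of $W$ do not occur in the equations and are independent of their solution. The probability of a counterexample is therefore at most

$$6^{N+S}\big(C/\sqrt\Lambda\big)^{\eta N-1},$$

which tends to zero for large $\Lambda$. ∎

Applying the lemma to large multiples of $z$ gives:

$$\text{if }|\operatorname{supp}z|>\Lambda N/k,\text{ then }Mz\text{ has fewer than }|\operatorname{supp}z|+\eta N\text{ zero entries.} \tag{5}$$

*Proof of Theorem 2(b).* Take a stationary state. Let $W$ be its set of surviving species, $\mathcal V$ the span of their strategies, and $F$ the set of shielded resources. Then $T\in\mathcal V$ and $y\perp\mathcal V$. We claim that almost surely, for all stationary states,

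$$F=\{i:e_i\in\mathcal V\}, \tag{6}$$

where $e_i$ is the $i$-th unit vector.

If $e_i\in\mathcal V$, then $y_i=0$. If $y_i=0$ but $e_i\notin\mathcal V$, then $(T,y)$ lies in the $(N-1)$-dimensional space $\mathcal V\times(\mathcal V^\perp\cap e_i^\perp)$. By regularity, $R$ lies in a locally Lipschitz image of this space, which is a null set. Given $\sigma$, there are finitely many pairs $(\mathcal V,i)$, and $R$ has a density. This proves (6), and with it $\dim\mathcal V\ge|F|$.

Use (5) with $\eta=\varepsilon/4$, and suppose that $\varepsilon N<|F|<(1-\Lambda/k)N$. The vector $y$ has support $F^c$, and $\sigma y$ vanishes on $W$. Hence

$$|W|<N-|F|+\eta N.$$

Next choose $F'\subset F$ with $|F'|=\lceil\eta N\rceil$. By (6), the vectors $w$ supported on $W$ with $\sigma^Tw$ supported on $F'$ form a space of dimension at least $|F'|$. One of them has at least $|F'|>\Lambda N/k$ non-zero entries. Applying (5) to $\sigma^T$ gives

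$$N-|F'|<|W|+\eta N.$$

The two inequalities imply $|F|<3\eta N+1$, a contradiction. The last assertion follows from part (a) once $\Lambda/k<\delta$. ∎

*Proof of the Corollary.* An equilibrium of a smaller pool is a stationary state of the pool of size $\lfloor(\alpha_c+\varepsilon)N\rfloor$. So the dichotomy of Theorem 2(b) holds at all these pool sizes simultaneously. At size $\lfloor(\alpha_c-\varepsilon)N\rfloor$ the first case holds. At size $\lfloor(\alpha_c+\varepsilon)N\rfloor$ the second holds, by Theorem 1. Some single step therefore passes from one to the other. For the linear law an equilibrium always exists: take for $T$ the projection of $R$ on the cone of the strategies. ∎

## Determination of the critical line

The line (3) enters through approximate versions of the two alternatives in Farkas' Lemma. Let

$$B=(\sigma-p\mathbf 1\mathbf 1^T)/\sqrt v .$$

Its entries have mean zero and variance $1/N$. The following comparison is proved in the supplementary material.

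**Lemma 2.** *Let $M$ be $B$ or $B^T$, of size $m\times m'$. Let $\ell(t)$ be $|t|$ or $t^-$, applied entrywise. Let $X\subset[-L,L]^{m'}$ be a non-random compact convex set, and let $b\in\mathbb R^m$ be non-random with $\sum_jb_j^4\le CN$, where $L$ and $C$ are constants. Let $g\in\mathbb R^m$ and $g'\in\mathbb R^{m'}$ be independent standard Gaussian vectors. Suppose that with probability tending to one some $x\in X$ satisfies*

$$\Big\|\ell\Big(\frac{\|x\|_2}{\sqrt N}\,g-b\Big)\Big\|_2\le\frac{g'\cdot x}{\sqrt N}. \tag{7}$$

*Then $\min_{x\in X}\|\ell(Mx-b)\|_2^2=o(N)$.*

**Proposition 2.** *(a) If $\alpha>\alpha_c$, there is a constant $L\geq 1$ such that some $x\in[1/L,L]^S$ satisfies*

$$\sum_\mu x_\mu=N,\qquad \|R-\sigma^Tx/k\|_2^2=o(N/k).$$

*(b) If $\alpha<\alpha_c$, there are constants $L,c_0>0$ and $\kappa'\in\mathbb R$ such that some $y\in[-L,L]^N$ satisfies*

$$\sum_iy_i=0,\qquad\rho\,\xi\cdot y\le-(\kappa'+c_0)N,\qquad\|(By+\kappa'\mathbf 1)^-\|_2^2=o(N).$$

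*Proof.* We condition on a typical sequence $(\xi_i)$ and take $\kappa$ from (3).

(a) If $\sum_\mu x_\mu=N$, then

$$\sigma^Tx/k-R=\frac{\sqrt v}{k}\,(B^Tx-\rho\xi).$$

The function $\phi(t)=(t-\kappa)^+/(\alpha I_1)$ has $\alpha\mathbb E\phi(g)=1$. Since $1/\alpha<H$,

$$\rho^2+\alpha\mathbb E\phi(g)^2=\frac{\kappa H}{I_1}+\frac{I_2}{\alpha I_1^2}<\frac{H^2}{I_1^2}=\big(\alpha\mathbb E[g\phi(g)]\big)^2 .$$

The inequality persists if we clip and renormalize $\phi$ so that its values lie in $[2/L,L/2]$ for a large $L$. Take $x_\mu$ proportional to $\phi(g_\mu')$, with sum $N$. By the law of large numbers, this vector satisfies (7) for $M=B^T$, $\ell(t)=|t|$ and $b=\rho\xi$. Now apply Lemma 2 to the set of $x\in[1/L,L]^S$ with sum $N$.

(b) Put $\omega=(\kappa I_1/H)^{1/2}$. Then $\rho\omega=\kappa$ and $1-\omega^2=\alpha_cI_2(\kappa)$. Choose $\kappa'<\kappa$ with $\alpha I_2(\kappa')<1-\omega^2$, and let $c_0=(\kappa-\kappa')/2$. The vector

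$$y=-\omega\xi+\sqrt{1-\omega^2}\,g'$$

has $\|y\|_2^2/N\to1$ and $\rho\,\xi\cdot y/N\to-\kappa$. Take $M=B$, $\ell(t)=t^-$ and $b=-\kappa'\mathbf 1$. The two sides of (7), divided by $\sqrt N$, then tend to $\sqrt{\alpha I_2(\kappa')}$ and $\sqrt{1-\omega^2}$. The strict inequalities persist if we clip $y$ at a large constant and subtract its empirical mean. Now apply Lemma 2 to the set of $y\in[-L,L]^N$ satisfying the first two conditions in (b). ∎

At fixed $k$, the errors in Proposition 2 are small but extensive. The supplementary material removes them. Part (a) then becomes Proposition 1, and part (b) becomes Theorem 2(a). Theorem 3 follows from these two results.

## Conclusion

For specialists, collective shielding and solvability of (2) are different phenomena. At large finite connectivity, shielding of almost all resources sets in near $\alpha_cN$ species. With bounded influx fluctuations, solvability requires about $N(\log N)/k$ species. In the shielded phase at fixed $\alpha$, rare defects leave the availabilities outside a small set exactly unchanged. For heterogeneous influxes and regular depletion laws, the passage to this phase is a jump, and the surviving strategies then nearly saturate the dimension bound behind competitive exclusion.

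The constant $k_0$ is not explicit and depends on the distance from the critical line. Thus at fixed $k$ we locate the jump only up to an error that vanishes as $k\to\infty$. Its exact position, the behavior at small $k$, and the effect of scattered species costs remain open.

---

# Supplementary material

## The random matrix

In this section $M$ is $\sigma$ or $\sigma^T$, with $m$ rows and $m'$ columns.

We repeatedly use the following observation. Suppose that a sum of $O(N)$ i.i.d. non-negative variables has mean at most $Ne^{-ak}$, and that the variance of a term is bounded whenever $k$ is bounded. Then for $a'<a$ the sum is w.h.p. at most $Ne^{-a'k}$. Indeed, Markov's inequality applies along subsequences with $k\to\infty$, and Chebyshev's along subsequences with bounded $k$.

Put $K=10(1+\alpha)$. A row or column is *heavy* if it has more than $Kk$ ones. Let $\Delta$ be the sum of the degrees of all heavy rows and columns. Let $\sigma'$ be $\sigma$ with these rows and columns set to zero, and put $A=\sigma'-p\mathbf 1\mathbf 1^T$. For large $k$ w.h.p.,

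$$\Delta\le Ne^{-(1+\alpha)k},\qquad\|A\|\le C\sqrt k,\qquad|\Gamma(J)|\le Kk|J|+\Delta\ \text{ for all }J. \tag{S1}$$

The first bound follows from Chernoff's inequality and the observation above. The third is immediate.

The second follows from [16, Theorem 2.1]. That theorem concerns a graph on $\nu$ vertices with independent edges of probability at most $d/\nu$. With probability at least $1-1/\nu$, after the edges at any $10\nu/d$ or fewer vertices are removed, the adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ in operator norm of the original expected adjacency matrix. Here $d'$ is the new maximum degree. We apply it to the bipartite graph of $\sigma$, with $\nu=N+S$ and $d=\nu p$.

For a set $J$ of columns of $M$ define its *excess*

$$\operatorname{ex}(J)=\sum_j\Big(\sum_{i\in J}M_{ji}-1\Big)^+ .$$

It equals the number of ones in these columns minus $|\Gamma(J)|$.

**Lemma 3.** *(a) For every $\theta>0$ there is $\delta(\theta)>0$ such that for large $k$ w.h.p. $\operatorname{ex}(J)\le\theta k|J|$ whenever $|J|\le\delta(\theta)N/k$.*

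*(b) For large $k$ w.h.p. $\operatorname{ex}(J)\le\frac32|J|$ whenever $|J|\le N/k^7$.*

*Proof.* Let $|J|=s$ and $\tau=sp$. If $u\ge0$ and $\tau e^u\le1$, the contribution of one row has exponential moment at most

$$1+\sum_{l\ge2}\frac{\tau^l}{l!}e^{u(l-1)}\le1+\tau^2e^u .$$

Hence $\mathbb P(\operatorname{ex}(J)\ge a)\le\exp(m\tau^2e^u-ua)$. There are at most $(em'/s)^s$ sets of size $s$.

For (a) take $e^u=\tau^{-1/2}$. The failure probability at size $s$ is at most

$$\big(Ck\,\tau^{-1}e^{Ck\sqrt\tau}\,\tau^{\theta k/2}\big)^s\le\big(\tau^{\theta k/4}\big)^s,$$

provided that $\delta(\theta)$ is small and $k$ is large. For (b) take $e^u=1/(k\tau)$, which gives $(Ck^3\sqrt{s/N})^s$.

In both cases, within the permitted range of $s$, the base is at most $1/2$, and it tends to zero for each fixed $s$. The sum over $s$ therefore tends to zero. ∎

We convert excess into an $\ell_1$ estimate as in [17]. For a vector $z$ put

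$$c_j(z)=(M|z|)_j-\max_iM_{ji}|z_i| .$$

Then $\sum_jc_j(z)=\int_0^\infty\operatorname{ex}(\{i:|z_i|>t\})\,dt$. Lemma 3(a) gives

$$\sum_jc_j(z)\le\theta k\|z\|_1\qquad\text{if }|\operatorname{supp}z|\le\delta(\theta)N/k. \tag{S2}$$

Moreover $\min\{(Mz^+)_j,(Mz^-)_j\}\le c_j(z)$, so

$$|(Mz)_j|\ge(M|z|)_j-2c_j(z),\qquad\big((Mz)_j\big)^-\ge(Mz^-)_j-c_j(z). \tag{S3}$$

The next lemma says that a vector with a nearly constant image consists of a few spikes and a small remainder. It plays the role of the decomposition into compressible and incompressible vectors in [18], and is used on both sides of the transition.

**Lemma 4.** *For every $\beta\in(0,1)$ there are $\delta_\beta,C_\beta>0$ such that for large $k$ w.h.p. the following holds. Let $z$ have at most $m/2$ non-zero entries, none on a heavy column. Let $W$ be a set of at least $(1-\delta_\beta)m$ rows, none heavy. Suppose that for some $t$,*

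$$\sum_{j\in W}|(Mz)_j-t|\le m .$$

*Then $z=z'+z''$ with disjoint supports, where*

$$|\operatorname{supp}z'|\le\beta N/k,\qquad\|z''\|_2\le C_\beta\sqrt{N/k}.$$

*Proof.* Take $\delta_\beta\le1/8$. At least $3m/4$ rows satisfy $|(Mz)_j-t|\le8$. Lemma 1, applied to $z/8$, gives

$$\sum_i\min(z_i^2,1)\le CN/k. \tag{S4}$$

Let $\hat z$ consist of the entries of $z$ with modulus greater than one. Then $|\operatorname{supp}\hat z|\le CN/k$ and $\|z-\hat z\|_2\le C\sqrt{N/k}$. By (S1), on $W$ the vector $M(z-\hat z)$ is within $\ell_2$ distance $C\sqrt N$ of a constant vector. Hence, for some $\hat t$ and a constant $C_1$ independent of $\beta$,

$$\sum_{j\in W}|(M\hat z)_j-\hat t|\le C_1m. \tag{S5}$$

Let $u\ge1$, and suppose that $J=\{i:|z_i|>2u\}$ has more than $\beta/p$ elements. Choose $J'\subset J$ with $|J'|=\lceil\beta/p\rceil$. Take a fresh random row $a$ and condition on its entries outside $J'$. If their contribution to $a\cdot\hat z-\hat t$, including the constant, has modulus greater than $u$, require $a$ to vanish on $J'$. Otherwise require it to have exactly one non-zero entry there. This shows that

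$$\mathbb P_a\big(|a\cdot\hat z-\hat t|>u\big)\ge\beta(1-p)^{2/p}\ge c\beta .$$

The Vapnik–Chervonenkis inequality [19] states that, for a class of sets with growth function $\Pi$ and $m\geq 2/\eta^2$ independent samples, all empirical frequencies are within $\eta$ of their probabilities, except with probability $4\Pi(2m)e^{-m\eta^2/8}$. For slabs whose normal vector has at most $s$ non-zero entries, Sauer's lemma gives

$$\Pi(2m)\le\binom{m'}s\Big(\frac{2em}{s+1}\Big)^{2(s+1)}.$$

For $s=\lceil CN/k\rceil$ this is $e^{o(N)}$. So, simultaneously for all our vectors, at least $c\beta m/2$ rows satisfy $|(M\hat z)_j-\hat t|>u$.

If $\delta_\beta\le c\beta/4$, at least $c\beta m/4$ of these rows lie in $W$. For a constant $u>4C_1/(c\beta)$ this contradicts (S5). Thus $|J|\le\beta/p=\beta N/k$. Let $z'$ be the restriction of $z$ to $J$. The bound on $z''$ follows from (S4). ∎

## Comparison with Gaussian matrices

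*Proof of Lemma 2.* Let $G$ have independent $\mathcal N(0,1/N)$ entries. The convex Gaussian min-max theorem [20, Theorem II.1 and Eq. (21)], which builds on work of Gordon and Stojnic, gives for compact convex sets $X,U$:

$$\mathbb P\Big(\min_{x\in X}\max_{u\in U}u\cdot(Gx-b)>1\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{u\in U}\Big[u\cdot\Big(\frac{\|x\|_2}{\sqrt N}g-b\Big)-\frac{\|u\|_2\,g'\cdot x}{\sqrt N}\Big]\ge1\Big).$$

Let $U$ be the unit ball if $\ell(t)=|t|$, and its intersection with the non-positive orthant if $\ell(t)=t^-$. By (7), the right side tends to zero. So $\min_X\|\ell(Gx-b)\|_2\le1$ with probability tending to one. Put

$$\Phi(M)=\min_{x\in X}\|\ell(Mx-b)\|_1 .$$

Since $\mathbb E\Phi(G)^2\le CN^2$, it follows that $\mathbb E\Phi(G)/N\to0$.

We transfer this to $M$ by Lindeberg's method, as in [21]. We have

$$\Phi(M)=\min_x\max_uu\cdot(Mx-b),$$

where $u$ now ranges over $\{-1,1\}^m$ or $\{-1,0\}^m$. Replace $X$ by an $\eta$-net $X_\eta$ in the maximum norm, with at most $(3L/\eta)^{m'}$ points. The error is at most $\eta\|M\|_{\infty\to1}$. By Bernstein's inequality and a union bound over sign vectors, its expectation is at most $C\eta N$. The same holds for $G$.

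The discretized min-max differs by at most $CN\log(3L/\eta)/\tau$ from

$$\Phi_\tau(M)=-\frac1\tau\log\sum_{x\in X_\eta}\Big(\sum_ue^{\tau u\cdot(Mx-b)}\Big)^{-1}.$$

The third derivative of $\Phi_\tau$ in any single entry is at most $C\tau^2L^3$ in modulus. The entries of $M$ and $G$ have the same first two moments, and third absolute moments at most $C/(N\sqrt k)$. Replacing the entries one at a time gives

$$|\mathbb E\Phi_\tau(M)-\mathbb E\Phi_\tau(G)|\le C\tau^2L^3N/\sqrt k .$$

Choosing $\eta$ small, then $\tau$ large, then $k$ large, we obtain $\mathbb E\Phi(M)=o(N)$.

It remains to pass from $\ell_1$ to $\ell_2$. Write $\ell_j(x)=\ell((Mx-b)_j)$. Let $x^*$ minimize $\sum_j\ell_j$, and let $x^{(j)}$ be a minimizer of the sum without row $j$, chosen independently of that row. Comparing the two minimizers gives $\ell_j(x^*)\le\ell_j(x^{(j)})$. Since $x^{(j)}$ has bounded entries,

$$\mathbb E\,\ell_j(x^{(j)})^4\le C(1+b_j^4).$$

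By Hölder's inequality, $\Psi=\min_X\sum_j\ell_j^2$ satisfies

$$\mathbb E\Psi\le(\mathbb E\Phi(M))^{2/3}(CN)^{1/3}=o(N).$$

Finally, deleting row $j$ lowers $\Psi$ by at most $\ell_j^2$, evaluated at a minimizer of the quadratic problem without that row. The same fourth-moment bound and the Efron–Stein inequality give $\operatorname{Var}\Psi\le CN$. Hence $\Psi=o(N)$. ∎

## The shielded phase

*Proof of Proposition 1.* We remove bad resources iteratively, in the manner of the core constructions for sparse random graphs [22]. The use of expansion to control the negative entries of a dual vector is related to [12].

**The defects.** Call a resource $i$ *defective* if at least one of the following holds:

- it is heavy or is used by a heavy species;
- it has fewer than $2\gamma k$ consumers;
- $R_i\notin[\gamma,1/\gamma]$.

At most $\Delta$ resources are of the first kind. The other two conditions are independent for different resources. By the Chernoff and Gaussian tail bounds, their union has probability at most $e^{-(\lambda-\varepsilon/4)k}$ if $\gamma$ is a small constant and $k$ is large. The set $D_0$ of defective resources therefore satisfies

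$$s:=|D_0|\le Ne^{-(\lambda-\varepsilon/2)k}.$$

Start from $D=D_0$. As long as some $i\notin D$ has at least 20 consumers that use a resource of $\bar D\setminus\{i\}$, add $i$ to $D$. If $s=0$, nothing is added. We claim that otherwise the process stops in fewer than $s$ steps.

Suppose not, and let $X$ be the set $D$ after $s$ steps, so that $|X|=2s$. For each added $i$ choose 20 such consumers $\mu$. For each of them choose a witness $j\ne i$ that is used by $\mu$ and lay in $\bar D$ just before $i$ was added.

By Lemma 3(b), at most $2\operatorname{ex}(X)\le6s$ of the chosen pairs $(i,\mu)$ have $\mu$ using two or more resources of $X$. In the remaining pairs, of which there are at least $14s$, the species are distinct and the witnesses lie outside $X$. Let $Y$ be the set of these witnesses, so $|Y|\le20s$.

Each $j\in Y$ is used by the species $\mu$ of its pair. It is also used by a species that consumes an earlier element of $X$, and this species differs from $\mu$. The number $a$ of incidences between $Y$ and $\Gamma(X)$ thus satisfies $a\ge14s$ and $a\ge2|Y|$. But Lemma 3(b) gives

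$$a\le\operatorname{ex}(X\cup Y)\le3s+\tfrac32|Y|\le3s+\tfrac34a,$$

so $a\le12s$. This contradiction proves the claim.

By (S1), the final set satisfies

$$|\bar D|\le Ck^2(s+\Delta)\le Ne^{-(\lambda-\varepsilon)k}.$$

Call a consumer of $i\notin D$ *clean for $i$* if it uses no resource of $\bar D\setminus\{i\}$. Every $i\notin D$ has at least $2\gamma k-19\ge\gamma k$ clean consumers.

**The core.** Let $\theta\le\gamma/4$ be a small positive constant, to be fixed at the end. The constants $C$ below do not depend on $\theta$.

Take $x$ from Proposition 2(a), and put $f=R-\sigma^Tx/k$. The set

$$Z_0=\bar D\cup\{i:|f_i|>\theta\}$$

has size $o(N/k)$. Starting from $Z=Z_0$, repeatedly add any resource with more than $2\theta k$ consumers in $\Gamma(Z)$. Each addition raises the excess by more than $2\theta k$. By Lemma 3(a), the process stops with $|Z|\le2|Z_0|$. By (S1), $|\Gamma(Z)|=o(N)$.

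Let $Q=Z^c$ and $W=\Gamma(Z)^c$. No species in $W$ is heavy, and $\sigma$ agrees with $\sigma'$ on the columns in $Q$. Each resource in $Q$ has at most $2\theta k$ consumers outside $W$.

Let $\tilde x$ be the restriction of $x$ to $W$, rescaled to have sum $N$. The scale factor is $1+o(1)$ and at least one. Let $\tilde f$ be the restriction of $R-\sigma^T\tilde x/k$ to $Q$. The vector $x-\tilde x$ has sum zero and $\ell_2$ norm $o(\sqrt N)$, so on $Q$ we have

$$\tilde f-f=\sigma^T(x-\tilde x)/k=A^T(x-\tilde x)/k.$$

Consequently,

$$\|\tilde f\|_2=o(\sqrt{N/k}),\qquad\|\tilde f\|_\infty\le\theta+2L\theta+o(1)\le4L\theta. \tag{S6}$$

**The inequality on the core.** Let $y$ satisfy $(\sigma y)_\mu\ge0$ for all $\mu\notin\Gamma(D)$, and let $z$ be its restriction to $Q$, extended by zero. On $W$ we have $\sigma z=\sigma y\ge0$. Put

$$\Omega=\frac1k\sum_{\mu\in W}(\sigma z)_\mu .$$

Since $\alpha>2$, the vector $z$ has at most $S/2$ non-zero entries. Apply Lemma 4 to a multiple of $z$, with $\beta=\min\{\delta(\gamma/4),1/(2K)\}$. We obtain

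$$z=z'+z'',\qquad|\operatorname{supp}z'|\le\beta N/k,\qquad\|z''\|_2\le C\sqrt{k/N}\,\Omega. \tag{S7}$$

If $\Omega=0$, we use an arbitrary positive number in its place in (S7) and (S8). These bounds then give $z=0$.

We have $\sigma z''=Az''+t\mathbf 1$, where $t=p\sum_iz_i''$ and $\|Az''\|_2\le Ck\Omega/\sqrt N$. At least $N$ species of $W$ avoid $\operatorname{supp}z'$, and for them $\sigma z''=\sigma z$. Summing over these species gives $N|t|\le Ck\Omega$. Thus $\|\sigma z''\|_2\le Ck\Omega/\sqrt N$, and so

$$\sum_{\mu\in W}|(\sigma z')_\mu|\le Ck\Omega.$$

On the other hand, (S2) with parameter $\gamma/4$ and (S3) give

$$\sum_{\mu\in W}|(\sigma z')_\mu|\ge\big(2\gamma-2\theta-\tfrac\gamma2\big)k\|z'\|_1\ge\gamma k\|z'\|_1 .$$

We have shown that

$$\|z'\|_1\le C\Omega,\qquad\|\sigma z''\|_2\le Ck\Omega/\sqrt N,\qquad\|z\|_1\le C\sqrt k\,\Omega. \tag{S8}$$

By (S6)–(S8), for small $\theta$ and large $k$,

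$$R\cdot z=\frac{\tilde x\cdot\sigma z}k+\tilde f\cdot z'+\tilde f\cdot z''\ge\frac\Omega L-C\theta\Omega-o(1)\,\Omega\ge\frac\Omega{2L}. \tag{S9}$$

The effect of $z$ on the species outside $W$ is small:

$$\sum_{\mu\in\Gamma(Z)}|(\sigma z)_\mu|\le2\theta k\|z'\|_1+|\Gamma(Z)|^{1/2}\|\sigma z''\|_2\le C\theta k\Omega. \tag{S10}$$

**The remaining resources.** Define $w_i=y_i$ on $Z\setminus\bar D$, $w_i=-y_i^-$ on $\bar D\setminus D$, and $w_i=0$ elsewhere. Let $\mathcal F$ be the set of species that are clean for some $i$ with $w_i<0$.

Each $\mu\in\mathcal F$ lies in $\Gamma(Z)\setminus\Gamma(D)$. The only resource of $\bar D$ it can use is that $i$, where $w_i=y_i$. Hence

$$(\sigma w)_\mu+(\sigma z)_\mu=(\sigma y)_\mu\ge0 .$$

Using (S3), (S2) and (S10), we obtain

$$\gamma k\|w^-\|_1\le\sum_{\mu\in\mathcal F}(\sigma w^-)_\mu\le\sum_{\mu\in\mathcal F}\big(|(\sigma z)_\mu|+c_\mu(w)\big)\le C\theta k\Omega+\theta k\|w\|_1 .$$

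It follows that $\|w^-\|_1\le C\theta(\Omega+\|w^+\|_1)$.

Now fix $\theta$ sufficiently small. By (S9), the left side of (4) is at least

$$\frac\Omega{2L}+\gamma\|w^+\|_1-\frac2\gamma\|w^-\|_1\ge c'(\Omega+\|w\|_1)$$

for a constant $c'>0$. By (S8),

$$\sum_{i\notin\bar D}|y_i|\le C\sqrt k\,\Omega+\|w\|_1.$$

This proves (4). ∎

## The vulnerable phase

*Proof of Theorem 2(a).* Suppose that $n\ge0$ violates only the equations in a set $U$ with $|U|\le\delta N$. The constant $\delta$ will be chosen small, and the constants $C$ below do not depend on it.

**Enlarging $U$.** Add to $U$ all heavy resources. Add also all resources used by a species that is heavy or has degree less than $3k/4$. By (S1) and Chernoff's inequality, this adds $o(N)$ resources, so now $|U|\le2\delta N$.

Next, as long as some species uses at least one but fewer than $k/4$ resources outside $U$, add these resources to $U$. Suppose that this runs for $s=\lfloor8\delta N/k\rfloor+1$ steps. The set $J$ of species involved then satisfies

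$$|\Gamma(J)|\le2\delta N+sk/4<sk/2.$$

Each of these species has degree at least $3k/4$, so $\operatorname{ex}(J)>sk/4$. This is impossible if $s=1$. If $s\ge2$, then $s\le16\delta N/k$, which contradicts Lemma 3(a) for small $\delta$. The process therefore stops with $|U|\le4\delta N$.

Put $x_\mu=kn_\mu$ if $\mu$ uses a resource outside $U$, and $x_\mu=0$ otherwise. Every species in $\operatorname{supp}x$ is non-heavy and uses at least $k/4$ resources outside $U$. Moreover,

$$(\sigma^Tx)_i=k+\rho\sqrt v\,\xi_i\qquad(i\notin U). \tag{S11}$$

**A bound on the abundances.** Summing (S11) gives $\|x\|_1\le8N$. Let $x^0$ consist of the entries of $x$ that are at most 16, and let $x^1=x-x^0$. Then $\|x^0\|_2\le C\sqrt N$ and $|\operatorname{supp}x^1|\le N/2$. By (S1) and (S11), there is a number $t_1$ with

$$\sum_{i\notin U}|(\sigma^Tx^1)_i-t_1|\le C\sqrt k\,N.$$

Apply Lemma 4 to $\sigma^T$ and $x^1/(C\sqrt k)$, with $\beta=1/(4K)$ and $4\delta\le\delta_\beta$. After absorbing $x^0$ into the remainder, we obtain

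$$x=x'+x'',\qquad x'\ge0,\qquad|\operatorname{supp}x'|\le\frac N{4Kk},\qquad\|x''\|_2\le C\sqrt N .$$

By (S1) and (S11) again, on $U^c$ the vector $\sigma^Tx'$ is within $\ell_2$ distance $C\sqrt{kN}$ of a constant vector $t_2\mathbf 1$. It vanishes on at least $N/2$ coordinates of $U^c$, so $|t_2|\le C\sqrt k$. Since $x'$ is non-negative,

$$\frac k4\|x'\|_2^2\le\sum_{i\notin U}(\sigma^Tx')_i^2\le CkN .$$

Thus $\|x\|_2\le C\sqrt N$.

**The contradiction.** Put $t=k-p\|x\|_1$ and

$$w=A^Tx-t\mathbf 1-\rho\sqrt v\,\xi .$$

By (S11), $w$ vanishes outside $U$. Since $A^Tx$ and $\rho\sqrt v\,\xi$ have $\ell_2$ norm at most $C\sqrt{kN}$, this forces $|t|\le C\sqrt k$. Hence

$$\|x\|_1=N+o(N),\qquad\|w\|_2\le C\sqrt{kN}.$$

Take $y$ from Proposition 2(b). Its entries are bounded and $w$ is supported on $U$, so

$$|w\cdot y|\le C\sqrt{\delta k}\,N. \tag{S12}$$

On the non-heavy species, the vector $Ay-\sqrt v\,By=(\sigma'-\sigma)y$ has squared norm at most $L^2Kk\Delta=o(kN)$. Using $\sum_iy_i=0$, $x\ge0$ and $\|x\|_2\le C\sqrt N$, we find

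$$w\cdot y=x\cdot Ay-\rho\sqrt v\,\xi\cdot y\ge\sqrt v\,\big(-\kappa'\|x\|_1+(\kappa'+c_0)N-o(N)\big)\ge\tfrac12c_0\sqrt v\,N .$$

Since $v\ge(1-\bar p)k$, this contradicts (S12) for a sufficiently small constant $\delta$. ∎

## The solvability threshold

*Proof of Theorem 3.* Solvability is preserved when species are added.

Suppose first that $S\le(1-\varepsilon)S_c$. If $S_c=\alpha_cN$, apply Theorem 2(a). Otherwise $p\le(\log N)/(2N)$, and the number of resources without a consumer is binomial with mean $N(1-p)^S\ge N^{\varepsilon/2}$. So w.h.p. there is such a resource, and (2) is unsolvable.

For the other direction, Proposition 1 and Farkas' Lemma give the following fact:

$$\text{if }b=0\text{ on }\bar D\text{ and }|b_i-R_i|\le c/\sqrt k\text{ off }\bar D,\text{ then }\sigma^Tn=b\text{ has a solution }n\ge0. \tag{S13}$$

Indeed, (4) shows that $b\cdot y\ge0$ whenever $\sigma y\ge0$.

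Consider first the range where $S_c/N$ is at most a given constant. This covers the whole Gaussian case. From a fixed finite grid, choose $\alpha$ with

$$(1+\varepsilon/2)S_c\le\alpha N\le(1+\varepsilon)S_c.$$

Then $\alpha>\alpha_c$ and $\lambda k\ge(1+\varepsilon')\log N$ for a fixed $\varepsilon'>0$. Proposition 1, applied with a sufficiently small error in the exponent, gives $|\bar D|<1$. Now (S13) applies with $b=R$.

It remains to treat the bounded case with $S_c=(\log N)/p>6\alpha_cN/\varepsilon$. Apply Proposition 1 to the first $\lfloor2\alpha_cN\rfloor\le\varepsilon S_c/3$ species. This gives a set with $|\bar D|\le Ne^{-k}$. Condition on these species and on $R$, and expose $\lfloor(1+\varepsilon/2)S_c\rfloor$ further species.

For $i\in\bar D$, let $d_i$ be the number of new species that use $i$ and no other resource of $\bar D$. It is binomial, with mean at least $(1+\varepsilon/3)\log N$ for large $k$. By Chernoff's inequality and a union bound, w.h.p. all $d_i$ are at least $\gamma'\log N$, for a constant $\gamma'=\gamma'(\varepsilon)>0$.

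Give each species counted by $d_i$ the abundance $R_i/d_i$. For large $k$ this lies between $0$ and $2/(\gamma'\log N)$. The equations on $\bar D$ now hold exactly.

For $j\notin\bar D$, the number of these species that use $j$ is binomial with mean at most $2ke^{-k}\log N$. Put $a=c\gamma'(\log N)/(2\sqrt k)$. For large $k$, the probability that this number exceeds $a$ is at most

$$\Big(\frac{2ek\,e^{-k}\log N}{a}\Big)^a\le e^{-ka/2}\le N^{-2}.$$

So w.h.p. the new species place a demand of at most $c/\sqrt k$ on every resource outside $\bar D$. By (S13), the first group of species can supply exactly the remaining demand. ∎
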